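# Riemannian trust regions with finite-difference Hessians can be trapped by a saddle point, however small the difference step

Claude

*Autonomous unpublished manuscript*

**Abstract.** RTR-FD is the Riemannian trust-region method with Hessian-vector products replaced by gradient differences of a fixed step $\alpha$. Boumal proved that its gradients converge to zero. We show that this cannot be upgraded to avoidance of saddle points, even for random initial guesses and arbitrarily small $\alpha$.

In every dimension $n\ge4$, we construct one polynomial with a nondegenerate saddle which, for *all* small $\alpha$, attracts the tip of an open cone of initial guesses. The Hessian there may have any $n-1$ distinct positive eigenvalues, provided its negative eigenvalue is close enough to zero. On every compact manifold of dimension $n\geq 4$, a $C^2$-generic cost among those with such a Hessian at some critical point has traps for arbitrarily small steps. These results assume exact arithmetic, no preconditioner, and that at least $n-1$ inner iterations are allowed. Conversely, with boundedly many inner iterations, the local basin of a nondegenerate index-one saddle of a smooth cost on $\mathbb R^n$ has density $O(\alpha)$.

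## 1 Introduction

The Riemannian trust-region method (RTR) minimizes a cost $f$ on a manifold $\mathcal M$ of dimension $n$ [1, 2]. At an iterate $x_k$ with gradient $g$ and radius $\Delta_k$, it approximately minimizes the model
$$m(\eta)=f(x_k)+\langle g,\eta\rangle+\tfrac12\langle\eta,H[\eta]\rangle,\qquad \|\eta\|\le\Delta_k,$$
and proposes the point $\mathrm{Retr}_{x_k}(\eta)$. The proposal is accepted if the ratio of actual to predicted decrease exceeds a threshold in $(0,1/4)$. The radius shrinks only if that ratio is below $1/4$, and grows only if the step reached the boundary.

Boumal [3] introduced RTR-FD, which the Manopt toolbox [5] uses when no Hessian is supplied. It fixes $\alpha>0$ and takes $H=H^{\mathrm{FD}}_{x_k}$, where, for unit vectors $\eta$,
$$H^{\mathrm{FD}}_x[\eta]=\frac{\mathrm{Transp}_{x\leftarrow x'}\operatorname{grad}f(x')-\operatorname{grad}f(x)}{\alpha},\qquad x'=\mathrm{Retr}_x(\alpha\eta). \tag{1}$$
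This is extended by *radial linearity*: $H[t\eta]=tH[\eta]$ for $t\ge0$. The transporter is linear, depends continuously on $(x,x')$, and is the identity when $x=x'$. In $\mathbb R^n$ we use $\mathrm{Retr}_x(\eta)=x+\eta$ and the identity transporter.

The inner solver is the truncated conjugate gradient method (tCG) [11, 12]. We consider it in exact arithmetic and without preconditioner. From $\eta^0=0$, $r_0=g$ and $\delta_0=-g$, it computes
$$\begin{gathered}a_j=\frac{\|r_j\|^2}{\langle\delta_j,H[\delta_j]\rangle},\qquad \eta^{j+1}=\eta^j+a_j\delta_j,\\ r_{j+1}=r_j+a_jH[\delta_j],\qquad \delta_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\delta_j.\end{gathered} \tag{2}$$
If the curvature $\langle\delta_j,H[\delta_j]\rangle$ is nonpositive or $\|\eta^{j+1}\|\ge\Delta_k$, it ends with a step along $\delta_j$ to the boundary. It also stops after $J$ steps, or when $\|r_{j+1}\|\le\|g\|\min(\|g\|^\theta,\kappa)$, where $\theta,\kappa>0$.

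Since (1) is nonlinear, [3] adds a *safeguard*: if a step fails to decrease the model, the previous inner iterate is returned. The model is evaluated either directly, or with $H[\eta^j]$ replaced by $\zeta_j=\sum_{i<j}a_iH[\delta_i]$ [3, §4]. Our results cover both versions.

Under standard assumptions, RTR-FD satisfies $\operatorname{grad}f(x_k)\to0$ [3, Thm. 3]. Boumal, Absil and Cartis [4] added an iteration bound, but their second-order guarantee requires linear models and an explicit search for negative curvature. Other second-order guarantees for tCG rely on an eigenvalue oracle [6] or on randomization [7].

One may hope that a random initial guess makes such additions unnecessary, at least for small $\alpha$. This is so for gradient descent with a small step [8] or a stabilized line search [9]. There is an example where gradient descent fails for one step size [9, Remarks 6 and 12]. In it, a distant region is mapped exactly onto a saddle that remains locally unstable, and perturbing the step size removes the failure. We know of no earlier result for RTR-FD in either direction.

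We say that a critical point $\bar x$ *traps RTR-FD with step $\alpha$* if there is a nonempty open cone $\mathcal C\subset \mathrm T_{\bar x}\mathcal M$ with the following property. For every choice of the other parameters with $n-1\le J\le\infty$, the iterates converge to $\bar x$ from $x_0=\mathrm{Exp}_{\bar x}(v)$ for all sufficiently short $v\in\mathcal C$. The basin of a trap has interior points, and it fills a fixed positive fraction of every small ball around $\bar x$.

We prove that a nondegenerate saddle of a single polynomial can trap RTR-FD for every small $\alpha$, and that each of these traps survives perturbations (Theorem 1). Traps for arbitrarily small steps are generic in a nonempty open set of $C^2$ costs (Corollary 1). In the other direction, for finite $J$, local basins of index-one saddles in $\mathbb R^n$ are thin, and have density zero if the step shrinks with the gradient (Theorem 2 and Corollary 2).

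The construction works as follows. CG initially ignores eigenvectors along which the gradient is very small, a phenomenon studied by Rebjock and Boumal [10]. After $n-2$ steps, our residual is as small as the differencing error, and CG effectively restarts. The error reverses the residual's component along the direction of negative curvature, so the next step moves *toward* the saddle in that direction. The safeguard rejects the step after that.

The main difficulty is stability. If the differencing error has size $\varepsilon$, the map from the direction of $x_k$ to that of $x_{k+1}$ has a derivative of size $1/\varepsilon$. Borrowing the idea of deadbeat control, we make this derivative nearly nilpotent, for all small $\varepsilon$ at once.

## 2 One iteration in the limit of small differencing errors

Let $n\ge4$, let $A$ be symmetric with eigenvalues $-\mu<0<\lambda_1<\dots<\lambda_{n-1}$, and put $q(x)=\frac12\langle x,Ax\rangle$. Set $b=\lambda_2$ and $I=\{1,3,\dots,n-1\}$. In an eigenbasis, split
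$$\mathbb R^n=V\oplus Z,\qquad A=\Lambda\oplus B,\qquad \Lambda=\operatorname{diag}(\lambda_i)_{i\in I},\qquad B=\operatorname{diag}(b,-\mu).$$
The polynomial $\chi(t)=\prod_{i\in I}(1-t/\lambda_i)$ satisfies $\chi(b)<0<\chi(-\mu)$. When $\langle w,Aw\rangle>0$, write
$$a(w)=\frac{\|w\|^2}{\langle w,Aw\rangle},\qquad Q(w)=a(w)w .$$

Let $p\in V$ have nonzero entries. With $H=A$ and $g=Ap$, the recurrence (2) reaches $\eta^{n-2}=-p$ in exactly $n-2$ steps. Write the last step as $\ell(p)u(p)$, with $\ell(p)>0$ and $\|u(p)\|=1$. It is $\Lambda$-orthogonal to $\Lambda p,\dots,\Lambda^{n-3}p$. Solving this Vandermonde system shows that
$$u(p)\ \text{ is proportional to }\ (c_i/p_i)_{i\in I},\qquad c_i=\frac1{\lambda_i^2\chi'(\lambda_i)}. \tag{3}$$
The sum $\sum c_i$ is a nonzero multiple of a divided difference of $t^{-2}$ at positive nodes. Hence it is nonzero, and $\langle p,u(p)\rangle\ne0$.

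For one such point $\bar p$, put $u=u(\bar p)$, $\ell=\ell(\bar p)$ and $U=V\cap u^\perp$. Let $\pi=\bar p-\langle\bar p,u\rangle u\in U$ and $L=\langle\pi,\Lambda\pi\rangle$. Since $-\bar p$ is a sum of at least two independent steps, $\pi\neq0$.

Let $\Sigma$ be the compression to $U$ of $\Gamma=\operatorname{diag}(u_i/\bar p_i)$. By (3), $\mathrm Du(\bar p)[p']=-\Sigma p'$ for $p'\in U$. The symmetric map $\Sigma$ is invertible, because $\Gamma\bar p=u$ and $\bar p\notin U$.

For $\xi\geq0$, define
$$w_\xi=\Big(-\pi,\ \sqrt{(1+\xi)L/b},\ \sqrt{\xi L/\mu}\Big)\in U\oplus Z .$$
Then $\langle w_\xi,Aw_\xi\rangle=2L$. Set
$$a_\xi=a(w_\xi)=\frac12\Big(\frac{\|\pi\|^2}{L}+\frac{1+\xi}{b}+\frac\xi\mu\Big),\qquad \Phi(\xi)=\frac{\xi}{1+\xi}\cdot\frac{a_\xi b-1}{1+a_\xi\mu}\cdot\frac{|\chi(b)|}{\chi(-\mu)} .$$
The first two factors of $\Phi$ have positive derivatives, so $\Phi'>0$ wherever $\Phi>0$.

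**Assumption 1** *There exist $\bar p$ and $\xi>0$ such that $\langle\pi,\Sigma\pi\rangle\ne0$, $\Phi(\xi)=1$, and the moments $\omega_i=\langle w_\xi,A^iw_\xi\rangle$ satisfy $\omega_1\omega_3>\omega_2^2$.*

We then call $A$ *admissible*.

**Lemma 1.** *Admissible matrices form an open set. For any $0<\lambda_1<\dots<\lambda_{n-1}$, the matrix $A$ is admissible for all small $\mu>0$. The matrix $\operatorname{diag}(-1,1,8,20)$ is admissible.*

*Proof.* Openness follows from $\Phi'(\xi)>0$ and the implicit function theorem. From $\Gamma\bar p=u$ and (3),
$$\langle\pi,\Sigma\pi\rangle=\langle\bar p,u\rangle\Big[\Big(\sum c_i\Big)\sum \frac{u_i^4}{c_i}-\Big(\sum u_i^2\Big)^2\Big].$$
The bracket is a nonzero quartic form, since only its second term has mixed monomials. By (3), every unit vector with nonzero entries occurs as $u$. So we can fix $\bar p$ with $\langle\pi,\Sigma\pi\rangle\neq 0$.

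As $\mu\to0$, we have $\Phi(0)=0$ and $\Phi(\mu^{1/4})\to\infty$. Thus $\Phi=1$ has a root $\xi\to0$. Then $\omega_i\to\langle\pi,\Lambda^i\pi\rangle+Lb^{i-1}$ for $i\ge1$. These are moments of a positive measure on $(0,\infty)$ with at least two atoms, so the Cauchy–Schwarz inequality $\omega_1\omega_3\ge\omega_2^2$ is strict in the limit.

In the example, $\Lambda=\operatorname{diag}(1,20)$ and $\dim U=1$, so $\langle\pi,\Sigma\pi\rangle\ne0$ automatically. Choose $\bar p$ so that $\pi=\pm(\sqrt{18},1)/\sqrt{19}$, and take $\xi=1/3$. Then $L=2$, $a_\xi=1/2$, $\chi(8)=-21/5$ and $\chi(-1)=21/10$. This gives $\Phi=\frac14\cdot2\cdot2=1$ and $(\omega_1,\omega_2,\omega_3)=(4,44,592)$. □

Fix an admissible $A$ with its $\bar p$ and $\xi$. Put $\bar\rho=w_\xi/a_\xi$, so that $Q(\bar\rho)=w_\xi$. We use $n+1$ unit vectors:

- the directions $u_0,\dots,u_{n-3}=u$ of exact CG with $g=A\bar p$;
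- the first two directions $u_{n-2},u_{n-1}$ of exact CG with $g=\bar\rho$;
- the direction $u_*=-\bar p/\|\bar p\|$.

The moment inequality says that $A$ is positive definite on $\operatorname{span}(\bar\rho,A\bar\rho)$. Hence $u_{n-2}$ and $u_{n-1}$ have positive curvature. Their $Z$-components are independent, since both entries of $\bar\rho_Z$ are nonzero. It follows that no two of the $n+1$ vectors are parallel.

At each of these vectors $u'$, we can independently prescribe the gradient of a homogeneous polynomial of any degree $d\ge3n+2$, together with its Hessian restricted to $u'^\perp$. Indeed, by Euler's identity these data amount to a 2-jet on the hyperplane $u'+u'^\perp$. For each of the other $n$ vectors, take the cube of a linear form vanishing there but not at $u'$. The product of these cubes, of $\langle x,u'\rangle^{d-3n-2}$ and of a suitable quadratic form has the required 2-jet at $u'$ and zero 2-jet at the others.

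For $0\le i\le9$, let $d_i=2+4n(i+1)$. Let $\mathcal P_i$ consist of the homogeneous polynomials of degree $d_i$ whose gradient and Hessian vanish at $u_0,\dots,u_{n-4}$. For $h\in\mathcal P=\bigoplus\mathcal P_i$, define
$$H_{\varepsilon,h}[\eta]=A\eta+\varepsilon\|\eta\|\,\nabla h(\eta/\|\eta\|).$$
The *idealized iteration* at $x=(p,\varepsilon y)\in V\oplus Z$ is the recurrence (2) with $g=Ax$ and $H=H_{\varepsilon,h}$. Write $x^j=x+\eta^j$ and
$$X(p,y,h,\varepsilon)=x^{n-1}/\varepsilon .$$
Throughout, $p$ varies in the affine space $\bar p+U$.

**Lemma 2.** *Define*
$$\gamma=\ell(p)\frac{\langle u(p),\nabla h(u(p))\rangle}{\langle u(p),\Lambda u(p)\rangle},\qquad z=\big(-\gamma u(p),\ \chi(B)y\big),\qquad \rho=Az+\ell(p)\nabla h(u(p)).$$
*Near any point $(\bar p,y,h,0)$ where $\langle\rho,A\rho\rangle>0$, the map $X$ extends analytically, and*
$$X(p,y,h,0)=z-Q(\rho)+O(\|p-\bar p\|^2). \tag{4}$$

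*Proof.* The first $n-2$ steps are analytic in all variables, and $x^{n-2}=r_{n-2}=0$ when $\varepsilon=0$. Hence $x^{n-2}/\varepsilon$ and $r_{n-2}/\varepsilon$ are analytic. Their values at $\varepsilon=0$ are linear in $y$ and in the values of $\nabla h$ at the $n-2$ exact CG directions. We add up these contributions.

If $h=0$, the CG coefficients are even in $\varepsilon$, so the residual polynomial is $\chi+O(\varepsilon^2)$. Thus $y$ contributes $\chi(B)y$ to the position and $B\chi(B)y$ to the residual.

At every direction but the last, $\nabla h=O(\|p-\bar p\|^2)$ by the definition of $\mathcal P$. An error $\varepsilon\nabla h(u(p))$ in the last product changes the step length to $\ell(p)-\varepsilon\gamma+O(\varepsilon^2)$. It contributes $-\gamma u(p)$ to the position and $\ell(p)\nabla h(u(p))-\gamma\Lambda u(p)$ to the residual. The two limits are therefore $z$ and $\rho$, up to $O(\|p-\bar p\|^2)$.

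Finally, $\delta_{n-2}=-r_{n-2}+O(\varepsilon^2)$. By radial linearity, we may divide all later positions, residuals and directions by $\varepsilon$. In the limit, they follow exact CG restarted from the rescaled residual, whose first step is $-Q(\rho)$. □

We need one fact from linear algebra.

**Lemma 3.** *Let $C$ be an invertible map on a Euclidean space $U$, and assume that $C$ is not skew-symmetric. For every linear map $T_0$ on $U$, there is a nilpotent $T$ such that $C(T-T_0)$ is symmetric.*

*Proof.* The form $\langle s,Ct\rangle$ is nondegenerate on a hyperplane $v^\perp$ exactly when $\langle v,C^{-1}v\rangle\neq0$. This holds for a dense open set of $v$. The nonzero quadratic form $\langle s,Cs\rangle$ vanishes identically on at most two hyperplanes. So, if $\dim U\ge2$, the form is nondegenerate and not skew on some hyperplane. By induction, it is nondegenerate on each member of a complete flag $0=U_0\subset U_1\subset\dots\subset U$.

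Consider the nilpotent maps $T$ with $TU_i\subset U_{i-1}$ for all $i$. Suppose that $CT$ is symmetric and that $T$ vanishes on $U_{i-1}$. For $t\in U_i$ and $s\in U_{i-1}$, we get $\langle s,CTt\rangle=\langle t,CTs\rangle=0$, so $Tt=0$. By induction, $T=0$. Thus $T\mapsto CT-(CT)^\top$ is injective. By counting dimensions, it is onto the skew-symmetric maps. □

**Lemma 4.** *There are $\bar y\in Z$ and $h_0\in\mathcal P_0$ such that, at $(\bar p,\bar y,h_0,0)$:*

1. *$\rho=\bar\rho$ and $X=(\bar p,0)$.*
2. *$N=\mathrm D_yX_Z$ is nonzero and nilpotent.*
3. *$\mathrm D_pX_Z=0$, and $\mathrm D_pX_V$ followed by the projection onto $U$ along $\bar p$ is nilpotent.*
4. *For each $i$, the map $(y,h)\mapsto(X,\mathrm D_pX_Z,\operatorname{tr}N,\det N)$ on $Z\times(h_0+\mathcal P_i)$ has a surjective differential.*

*These properties depend on $h_0\in\mathcal P_0$ only through its 2-jet at $u$.*

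*Proof.* At $p=\bar p$, the vector $\rho$ is orthogonal to $u$, and $(y,\nabla h(u))\mapsto(z_Z,\gamma,\rho)$ is a linear isomorphism onto $Z\times\mathbb R\times(U\oplus Z)$. Moreover, $\mathrm DQ=a\,\mathrm{Id}+\rho\nabla a^\top$ is invertible on $U\oplus Z$, because $\langle\nabla a,\rho\rangle=0$. We may thus use $(z_Z,\gamma,w)$ as coordinates, with $w=Q(\rho)$. In them,
$$X=(-\gamma u-w_V,\ z_Z-w_Z). \tag{5}$$
Taking $w=w_\xi$, $z_Z=w_Z$ and $\gamma=-\langle\bar p,u\rangle$ proves claim 1.

Since $\nabla a=2(\rho-aA\rho)/\langle\rho,A\rho\rangle$, differentiating (4) gives
$$N=\Big(\mathrm{Id}-\frac{2w_Zw_Z^\top B}{\langle w,Aw\rangle}\Big)\operatorname{diag}(\tau_1,\tau_2),\qquad \tau_1=(1-ab)\chi(b),\quad\tau_2=(1+a\mu)\chi(-\mu),$$
with $a=a(w)$. Near $w_\xi$, both $\tau_i$ are positive, so $N\ne0$. With $w_V=-\pi$ fixed,
$$\det N=\frac{\tau_1\tau_2}{\langle w,Aw\rangle}\big(L-\langle w_Z,Bw_Z\rangle\big).$$
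This vanishes, with nonzero gradient in $w_Z$, on the hyperbola parametrized by $\xi$. Along that hyperbola,
$$\operatorname{tr}N=-\xi\tau_1+(1+\xi)\tau_2=(1+\xi)\tau_2\,(1-\Phi(\xi)).$$
This proves claim 2. Since $\Phi'(\xi)>0$, it also shows that $w_Z\mapsto(\operatorname{tr}N,\det N)$ has an invertible differential.

We are still free to choose two blocks of $\nabla^2h_0(u)$: a symmetric $S\colon U\to U$ and an arbitrary $S'\colon U\to Z$. By (4),
$$\mathrm D_pX[p']=Y[p']+\ell\,\mathrm DQ(\bar\rho)\big[(S\Sigma p',\,S'\Sigma p')\big], \tag{6}$$
where $Y$ depends on neither. Using $\langle\bar\rho_Z,B\bar\rho_Z\rangle=\frac12\langle\bar\rho,A\bar\rho\rangle$, we find that the $Z$-to-$Z$ block of $\mathrm DQ(\bar\rho)$ has determinant
$$a\big(a+\langle\nabla_Za,\bar\rho_Z\rangle\big)=2a\|\bar\rho_Z\|^2/\langle\bar\rho,A\bar\rho\rangle>0.$$
Hence, for each $S$, there is a unique $S'$ with $\mathrm D_pX_Z=0$. With that choice, the projected map in claim 3 is $T_0+\ell KS\Sigma$. Here $T_0$ is fixed, and $K\colon U\to U$ is the Schur complement of the block above, so $K$ is invertible.

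The range of $K-a\,\mathrm{Id}$ lies in $\mathbb R\pi$, so $\pi$ is an eigenvector of $K$. By Assumption 1, $C=\Sigma K^{-1}$ then satisfies $\langle\pi,C\pi\rangle\neq0$. Take $T$ from Lemma 3 and set $S=\ell^{-1}\Sigma^{-1}C(T-T_0)\Sigma^{-1}$. This $S$ is symmetric, and $T_0+\ell KS\Sigma=T$. Claim 3 follows.

For claim 4, adding an element of $\mathcal P_i$ changes $\nabla h(u)$ and $S'$ arbitrarily. First use $w_Z$ to adjust $(\operatorname{tr}N,\det N)$, after $(\gamma,w_V)$ have been chosen to adjust $X_V$ in (5). Then use $z_Z$ to adjust $X_Z$. Finally use $S'$ to adjust $\mathrm D_pX_Z$ in (6), which leaves the other components unchanged. □

The remaining freedom in $h_0$ decides when the safeguard triggers.

**Lemma 5.** *We can choose $h_0$ in Lemma 4 so that the following holds for all $(p,y,h)$ near $(\bar p,\bar y,h_0)$ and all small $\varepsilon>0$. For $j\le n-1$, the idealized iteration has nonzero residuals and positive curvatures. For both evaluations of the model,*
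$$m(\eta^0)>\dots>m(\eta^{n-1})\qquad\text{and}\qquad m(\eta^n)>m(\eta^{n-1}).$$

*Proof.* The first $n-2$ steps converge to exact CG on $V$. The next two, divided by $\varepsilon$, converge to exact CG steps $s_{n-2},s_{n-1}$. At the base point, these are positive multiples of $u_{n-2},u_{n-1}$. This gives every claim except the last two model comparisons. We show that the corresponding differences, divided by $\varepsilon^2$, extend continuously to $\varepsilon=0$, and that their signs at the base point can be chosen.

For direct evaluation,
$$m(\eta)-m(0)=q(x+\eta)-q(x)+\varepsilon\vartheta(\eta),\qquad \vartheta(\eta)=\tfrac12\|\eta\|\big\langle\eta,\nabla h(\eta/\|\eta\|)\big\rangle.$$
For $j\geq n-2$, the quantity $q(x^j)/\varepsilon^2=q(x^j/\varepsilon)$ has a limit. For $h=h_0$, we have $\vartheta(\eta)=\frac{d_0}2\|\eta\|^{2-d_0}h_0(\eta)$. Prescribe $\nabla h_0(u_*)=\nu\in Z$, so that $h_0(u_*)=0$. For $j=n-2,n-1$,
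$$\varepsilon^{-2}\big(m(\eta^{j+1})-m(\eta^j)\big)\to \mathrm{const}_j+\tfrac{d_0}2\|\bar p\|\langle\nu,s_j\rangle .$$
The $Z$-components of the two $s_j$ are independent, so $\nu$ can give these limits any signs.

For evaluation by recurrence, $\zeta_j=A\eta^j+\varepsilon E_j$ with $E_j=\sum_{i<j}\|a_i\delta_i\|\nabla h(\delta_i/\|\delta_i\|)$. The term $\vartheta(\eta^j)$ is replaced by $\frac12\langle\eta^j,E_j\rangle$, and the limits become
$$\mathrm{const}'_j-\tfrac12\|s_j\|\big\langle\bar p,\nabla h_0(u_j)\big\rangle .$$
We set their signs by prescribing $\nabla h_0(u_{n-2})$ and $\nabla h_0(u_{n-1})$. None of the constants depends on the three gradients just chosen. □

## 3 Admissible saddles can trap RTR-FD for all small $\alpha$

**Theorem 1.** *Under Assumption 1, there are an even polynomial $f=q+O(\|x\|^{4n+2})$ on $\mathbb R^n$ and $\alpha_0>0$ such that the origin traps RTR-FD with every step $\alpha\in(0,\alpha_0)$.*

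*Moreover, for each such $\alpha$, there is $t>0$ with the following property. Let $\bar x$ be a critical point of a $C^2$ cost on an $n$-dimensional Riemannian manifold, with any retraction and transporter. Identify $\mathrm T_{\bar x}\mathcal M$ isometrically with $\mathbb R^n$. Suppose that, on unit vectors, the Hessian at $\bar x$ is within $t$ of $A$, and the operator (1) at $\bar x$ with step $\tilde\alpha$ is within $t$ of the operator (1) of $f$ at $0$ with step $\alpha$. Then $\bar x$ is a nondegenerate saddle that traps RTR-FD with step $\tilde\alpha$.*

*Proof. Step 1: the polynomial.* Let $\sigma(x)=\langle x,u\rangle/\langle\bar p,u\rangle$ and $(F,W)=X/\sigma(X)\in V\oplus Z$. Up to the scale factor $\varepsilon\sigma(X)$, the idealized iteration acts on $(p,y)$ by
$$G(p,y)=(F,\ W/\varepsilon).$$
Consider the analytic map
$$\Psi(y,h,\varepsilon)=\big(X-(\bar p,\varepsilon y),\ \mathrm D_pW,\ \operatorname{tr}\mathrm D_yW,\ \det\mathrm D_yW\big)\big|_{p=\bar p}.$$
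At the base point, $X_Z=0$ and $\sigma(X)=1$. So $\mathrm DW=\mathrm DX_Z$ there, and this equality persists to first order under variations of $(y,h)$ that fix $X$ to first order. By Lemma 4, $\Psi(\bar y,h_0,0)=0$, and its differential is onto when restricted to $Z\times\mathcal P_i$, for each $i$.

We now solve $\Psi=0$ order by order. If the current error is $\varepsilon^i\psi+O(\varepsilon^{i+1})$, we add $\varepsilon^i(y_i,h_i)$, with $(y_i,h_i)\in Z\times\mathcal P_i$ and $\mathrm D\Psi[y_i,h_i]=-\psi$. After nine corrections,
$$y^\varepsilon=\bar y+\sum_{i=1}^9\varepsilon^iy_i,\qquad h^\varepsilon=\sum_{i=0}^9\varepsilon^ih_i,\qquad\Psi(y^\varepsilon,h^\varepsilon,\varepsilon)=O(\varepsilon^{10}). \tag{7}$$
Define $f=q+h_0+\dots+h_9$, which does not depend on $\alpha$. By the choice of degrees, its operator (1) at the origin is exactly
$$H_0^{\mathrm{FD}}=H_{\varepsilon,h^\varepsilon},\qquad\varepsilon=\alpha^{4n}.$$

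*Step 2: an invariant cone.* Let $N_\varepsilon=\mathrm D_yW$ at $(\bar p,y^\varepsilon,h^\varepsilon,\varepsilon)$. Fix $v_2\in Z$ with $Nv_2\neq0$, and put $v_1=N_\varepsilon v_2$. Since $N$ is nilpotent, $(v_1,v_2)$ converges to a basis of $Z$. By (7) and the Cayley–Hamilton theorem, $N_\varepsilon v_1=O(\varepsilon^{10})$.

At the base point, $\mathrm D_pF$ is the nilpotent map in claim 3 of Lemma 4. Choose a norm $\|\cdot\|_U$ on $U$ in which it has operator norm at most $1/4$. Define
$$|(p',\,t_1v_1+t_2v_2)|_\varepsilon=\max\big(\|p'\|_U,\ |t_1|/\varepsilon,\ |t_2|/\varepsilon^3\big).$$
Up to constants, this norm lies between $\|\cdot\|$ and $\varepsilon^{-3}\|\cdot\|$.

Apply $\mathrm DG(\bar p,y^\varepsilon)$ to a vector of $|\cdot|_\varepsilon$-norm one. The $U$-component of the image has norm at most $1/4+O(\varepsilon)$. The $Z$-component is $(t_2/\varepsilon)v_1+O(\varepsilon^9)$, which has $|\cdot|_\varepsilon$-norm $O(\varepsilon)$. Thus $\mathrm DG(\bar p,y^\varepsilon)$ has operator norm at most $1/4+O(\varepsilon)$.

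Let $\mathcal B$ be the closed $|\cdot|_\varepsilon$-ball of radius $\varepsilon^5$ around $(\bar p,y^\varepsilon)$. The Euclidean second derivatives of $G$ are $O(1/\varepsilon)$. So $\mathrm DG$ varies over $\mathcal B$ by $O(\varepsilon^{-4}\varepsilon^5)$ in the adapted operator norm. By (7), $G$ moves the center by $O(\varepsilon^6)$ in the adapted norm. For small $\varepsilon$, therefore, $G$ maps $\mathcal B$ into the concentric ball of half the radius.

Let $\mathcal K=\{(p,\varepsilon y):(p,y)\in\mathcal B\}$. It is compact and has nonempty interior in the hyperplane $\{\sigma=1\}$. For all small $\varepsilon$ and all $x\in\mathcal K$, the conclusions of Lemma 5 hold, and
$$0<\sigma(x^{n-1})<\frac12,\qquad \frac{x^{n-1}}{\sigma(x^{n-1})}\in\operatorname{int}\mathcal K,\qquad\frac{q(x)-q(x^{n-1})}{m(0)-m(\eta^{n-1})}>\frac12. \tag{8}$$
The last inequality holds because numerator and denominator both tend to $q(\bar p)>0$. This determines $\alpha_0$.

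*Step 3: the actual algorithm.* Fix $\alpha<\alpha_0$. The conditions in Lemma 5 and (8) are open, and $\mathcal K$ is compact. So they survive sufficiently small perturbations of $g$, of $H$ on the unit sphere, of the new point and of the cost decrease, uniformly over $\mathcal K$.

Let $\tilde f$, $\bar x$ and $\tilde\alpha$ be as in the second statement, which contains the first. Use normal coordinates at $\bar x$, and a continuous orthonormal frame that agrees with them at $\bar x$. Consider an iterate $x_k=Rx$ with $x\in\mathcal K$. As $R\to0$, uniformly for $x\in\mathcal K$ and bounded $\eta$,
$$\frac{\operatorname{grad}\tilde f(Rx)}R\to\operatorname{Hess}\tilde f(\bar x)[x],\qquad H^{\mathrm{FD}}_{Rx}[\eta]\to H^{\mathrm{FD}}_{\bar x}[\eta],\qquad\frac{\mathrm{Retr}_{Rx}(R\eta)}R\to x+\eta .$$
Likewise, cost differences divided by $R^2$ converge to those of the quadratic Taylor polynomial at $\bar x$. Dividing $g$ by $R$ divides the vectors in (2) by $R$ and the model differences by $R^2$. Hence, for small $t$ and $R$, the rescaled iteration satisfies Lemma 5 and (8).

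For $j\le n-1$, the ratios $\|r_j\|/\|g\|$ are bounded below, whereas $\|g\|^\theta\to0$. So the residual test does not trigger. The inner iterates are $O(R)$, so they do not reach the boundary when $\Delta_k=\Delta_0$. Thus tCG returns $\eta^{n-1}$, through the safeguard if $J\ge n$.

By (8), the step is accepted and the radius is unchanged. Moreover $x_{k+1}=R'x'$, with $x'\in\mathcal K$ and $0<R'<R/2$. By induction, $x_k\to\bar x$. The required cone is $\{Rx:R>0,\ x\in\operatorname{int}\mathcal K\}$. □

A cutoff away from the origin makes $f$ satisfy the hypotheses of [3, Cor. 1] without affecting the trap. Central differences do not help. As $f$ is even, they give the same operator at the origin, and Step 3 applies unchanged.

The example of Lemma 1 shows what the safeguard can cost. There $\omega_4=9788$ and $\omega_5=179344$, so $\det(\omega_{i+j+1})_{i,j=0}^2=-3302208<0$. Hence the third CG direction from $\bar\rho$ has negative curvature. When $J\ge5$, the safeguard ends every inner loop exactly one iteration before negative curvature would be detected.

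The polynomial is finely tuned so that it works for all small $\alpha$ simultaneously. If we only ask for arbitrarily small $\alpha$, a standard Baire argument shows that traps are typical.

**Corollary 1.** *Let $\mathcal M$ be a compact Riemannian manifold of dimension $n\ge4$, with any retraction and transporter. Let $\mathcal O\subset C^2(\mathcal M)$ be the nonempty open set of costs having a critical point with admissible Hessian. For all $f$ in a residual subset of $\mathcal O$, there are open intervals of steps $\alpha$, accumulating at zero, for which a nondegenerate saddle traps RTR-FD.*

*Proof.* Nondegenerate critical points and their Hessians depend continuously on $f\in C^2(\mathcal M)$. So $\mathcal O$ is open by Lemma 1. Let $\mathcal O_i$ consist of the $f\in\mathcal O$ that satisfy the closeness conditions of Theorem 1 strictly, for some admissible $A$, some $\alpha$ and some $\tilde\alpha<1/i$. These conditions are open in $(f,\tilde\alpha)$. It suffices to show that each $\mathcal O_i$ is dense in $\mathcal O$.

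Let $f\in\mathcal O$ have admissible Hessian $A$ at the critical point $\bar x$, and use normal coordinates there. Cutting off the Taylor remainder on a small ball is an arbitrarily small $C^2$ perturbation. So we may assume that $f=f(\bar x)+q$ near $\bar x$.

Let $\psi$ be a smooth function, supported in $\{1/2<\|x\|<2\}$ and equal to one near the unit sphere. With $h^\varepsilon$ from (7), put $\varphi=\varepsilon\psi h^\varepsilon$. Add $\tilde\alpha^2\varphi(x/\tilde\alpha)$ to $f$. This perturbation has $C^2$ norm $O(\varepsilon)$, uniformly for small $\tilde\alpha$, and it vanishes near $\bar x$.

Fix a small $\varepsilon$ and let $\tilde\alpha\to0$. Then $\mathrm{Retr}_{\bar x}(\tilde\alpha\eta)=\tilde\alpha\eta+O(\tilde\alpha^2)$, and the metric and the transporter tend to the identity. So the operator (1) at $\bar x$ converges uniformly on unit vectors to $A\eta+\nabla\varphi(\eta)=H_{\varepsilon,h^\varepsilon}[\eta]$. The perturbed cost lies in $\mathcal O_i$ for small $\tilde\alpha$. □

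For instance, $\mathcal O$ contains the Rayleigh quotient $\frac12x^\top\operatorname{diag}(-1,0,1,8,20)\,x$ on the sphere $\mathbb S^4$.

## 4 Traps are no wider than the differencing error

We return to $\mathbb R^n$. Let $f$ be $C^2$, with a critical point at the origin and Hessian $A$ there. We no longer require $A$ to be admissible.

**Assumption 2** *The matrix $A$ has one negative eigenvalue $-\mu$, with unit eigenvector $e$. Its other eigenvalues are at least $\lambda>0$. The limit $J$ on inner iterations is finite.*

**Theorem 2.** *Under Assumption 2, there are $C,\varepsilon_0>0$, depending only on $A$ and $J$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $\Omega$ be a ball centered at $0$ on which $\|\nabla f(x)-Ax\|\le\varepsilon\|x\|$. Consider a run of RTR with safeguarded tCG and radially linear operators satisfying $\|H_k[\eta]-A\eta\|\le\varepsilon\|\eta\|$. If the iterates stay in $\Omega$ and converge to $0$, then*
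$$|\langle x_k,e\rangle|\le C\varepsilon\|x_k\|\qquad\text{for all }k.$$

*Proof.* Write $s(x)=\langle x,e\rangle$. The constants $C_i$ below depend only on $A$ and $J$. For all $x$,
$$\lambda\|x\|^2\le2q(x)+(\lambda+\mu)s(x)^2. \tag{9}$$

Consider one inner loop at a point $x$ with $s(x)>0$. Put $x^j=x+\eta^j$, and let $P_j$ be the length of the path $x^0,\dots,x^j$. Up to the returned index, the safeguard ensures $m(\eta^j)\le m(0)$. For either evaluation of the model, this gives
$$q(x^j)\le q(x)+\varepsilon\|x\|P_j+\tfrac12\varepsilon P_j^2 .$$
Suppose that $s(x^0)\le\dots\le s(x^j)$. By (9), $\|x^i\|\le C_1(\|x\|+s(x^j)+\sqrt\varepsilon P_j)$ for $i\le j$. Also $P_j\le2J\max_{i\le j}\|x^i\|$. For small $\varepsilon_0$, it follows that $P_j\le C_2(\|x\|+s(x^j))$. Since $\|r_j-Ax^j\|\le\varepsilon(\|x\|+P_j)$,
$$\langle r_j,e\rangle\le-\mu s(x^j)+C_3\varepsilon\big(\|x\|+s(x^j)\big).$$
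This is negative if $\varepsilon_0$ is small and $s(x)\ge C_4\varepsilon\|x\|$, with $C_4=3C_3/\mu$. The next step is a positive combination of $-r_0,\dots,-r_j$. By induction on $j$, every inner step then increases $s$. We have shown that
$$s(x_k)\ge C_4\varepsilon\|x_k\|\quad\Longrightarrow\quad s(x_{k+1})\ge s(x_k). \tag{10}$$

The cost is nonincreasing along the run, and $|f(x)-f(0)-q(x)|\le\varepsilon\|x\|^2/2$ on $\Omega$. With (9), this gives
$$\|x_k\|\le C_5\big(\|x_0\|+|s(x_k)|\big). \tag{11}$$
Put $C=2C_4C_5$ and require $C\varepsilon_0\le1$. Suppose that $s(x_0)>C\varepsilon\|x_0\|$. By (11), the premise of (10) holds whenever $s(x_k)\ge s(x_0)$. Thus $s(x_k)\ge s(x_0)>0$ for all $k$, contradicting convergence. The same argument applies to $-e$ and to every tail of the run. □

Call *local basin* the set of $x_0$ whose iterates stay in $\Omega$ and converge to $0$. Its *upper density* is the limit superior of the fraction it occupies in balls centered at $0$, as their radius tends to zero.

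**Corollary 2.** *Under Assumption 2, let $\nabla^2f$ be Lipschitz continuous near $0$, and let $\Omega$ and $\alpha$ be small enough. Then the local basin for RTR-FD has upper density $O(\alpha)$. With exact Hessians, or with steps $\alpha_k=\min(\alpha,\|\nabla f(x_k)\|)$, it has density zero.*

*Proof.* We have $\|H_x^{\mathrm{FD}}[\eta]-A\eta\|=O(\alpha+\|x\|)\|\eta\|$. For small $\Omega$ and $\alpha$, Theorem 2 and (11) give $\|x_k\|\le2C_5\|x_0\|$ for runs started in the local basin. Apply the theorem again on this smaller ball to get $|\langle x_0,e\rangle|=O(\alpha+\|x_0\|)\|x_0\|$. This proves the first claim. In the other two cases, the Hessian error is $O(\|x_0\|)$, so $|\langle x_0,e\rangle|=O(\|x_0\|^2)$. □

## 5 Conclusion

Convergence to critical points, as proved in [3], cannot be strengthened to almost sure avoidance of nondegenerate saddles. No smallness condition on a fixed $\alpha$ suffices, even one that depends on the cost. For the polynomials of Theorem 1 and any finite $J\geq n-1$, the local basin has positive lower density for every small fixed step. It has density zero with exact Hessians, or when the step shrinks with the gradient.

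Our cones are extremely narrow, and we make no claim that they are visible in floating-point arithmetic. Corollary 2 gives density zero, which is weaker than measure zero. We have not determined whether such traps exist in dimension three, or exactly which Hessians admit them.
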